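# The Worst-Case Benefit of One Additional State in Real Least Squares Realization, up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least squares (LS) approximation of $N$ real samples by the output of a real autonomous linear time-invariant model of order $n$, with $N>2n$. Raising the order by one is known to strictly reduce a nonzero optimal misfit. We determine by how much. Up to a factor polynomial in $N$, and uniformly in $n$, the worst-case relative reduction of the squared misfit equals $\prod_{j=1}^{N-2n}\tan(\pi j/4N)$. For fixed $n$, this decays like $(3.21\ldots)^{-N}$, although two additional states always remove at least a fraction $1/N$. The same product governs how close a global minimizer of order $n+1$ can come to having lower-order dynamics. Both lower bounds hold for all data, and explicit data attain them up to the polynomial factor.

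*Key words:* Least squares realization; Model order; Hankel matrices; Global optimization.

## 1 Introduction

This paper quantifies the effect of the model order on the global optimum of the *least squares (LS) realization problem*. It shows how far two qualitative results of Lagauw, Vanpoucke and De Moor [11] can be strengthened.

### 1.1 Problem formulation

Throughout, $N\ge3$, $n\ge0$ and $m=N-2n\ge1$. Let $P_d$ denote the real polynomials of degree less than $d$. We identify $x\in\mathbb R^N$ with $\sum_k x_kz^k\in P_N$. We write $\|\cdot\|$ for the 2-norm of the coefficients and $\langle x,f\rangle=\sum_kx_kf_k$, without conjugation. The Vandermonde vector $k_\zeta=[1\ \zeta\ \cdots\ \zeta^{N-1}]^{\mathsf T}$ satisfies $\langle k_\zeta,f\rangle=f(\zeta)$.

A *model of order $n$* is a nonzero $a\in P_{n+1}$. Its *behavior* $B_a=(aP_{N-n})^\perp$ consists of the sequences that obey the difference equation with coefficients $a$. Let $X_n$ be the union of these behaviors, and let $X_{-1}=\emptyset$. For given data $y\in\mathbb R^N$, the LS realization problem is
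$$s_n=\min_{\widehat y\in X_n}\|y-\widehat y\|^2. \tag{1}$$
In [11], $a$ is monic of degree $n$. Since $B_a$ depends continuously on $a$, that restriction does not change the infimum. Dropping it makes $X_n$ closed.

Suppose that $s_n>0$. Then $s_{n+1}<s_n$ [11, Corollary 1], so a global minimizer $\widehat y_{n+1}$ of order $n+1$ cannot lie in $X_n$ (see also [11, Lemma 3]). The margins in these two statements are
$$\delta(N,n)=\inf\frac{s_n-s_{n+1}}{s_n},\qquad \delta'(N,n)=\inf\frac{\operatorname{dist}(\widehat y_{n+1},X_n)^2}{s_n},$$
where the infima run over all $y\notin X_n$ and all global minimizers $\widehat y_{n+1}$. Because $y$ may approach singular points of $X_n$, compactness does not even show that they are positive.

We write $A\lesssim B$ if $A\le N^CB$ for an absolute constant $C$, and $A\approx B$ if $A\lesssim B\lesssim A$. In particular, $C$ never depends on $n$ or on the data.

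### 1.2 Contributions and outline

Our results concern real data, real models and $N>2n$.

1. We prove that $\delta(N,n)\approx\delta'(N,n)\approx\prod_{j=1}^{N-2n}\tan(\pi j/4N)$ (cf. Theorem 1).
2. For $N\ge10$, we construct data that attain both rates. They consist of $n$ undamped modes plus a misfit that is only polynomially smaller (cf. Theorem 2).

Section 2 collects the properties of (1) that we need. Section 3 states the main theorem. The example is given in Section 4 and the lower bound in Section 5. Section 6 proves an auxiliary estimate. Section 7 evaluates one instance, and Section 8 concludes.

### 1.3 Background and literature overview

Problem (1) was formulated as a multiparameter eigenvalue problem in [5]. The smaller formulation in [11] rests on the fact that optimal misfits are divisible by $a^2$, which is also why our product has $N-2n$ factors. That optimal models use their full order is classical in $H_2$ approximation [3]. The argument in [11] appends a pole and keeps the other poles fixed, which is generally suboptimal [12]. Our lower bound lets all poles move.

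The closest quantitative work is by Beckermann [4]. He showed that the least condition number of a real positive definite Hankel matrix of order $N$ is $e^{4N\mathrm{Cat}/\pi}$ up to polynomial factors, where $\mathrm{Cat}$ is Catalan's constant. The case $n=0$ of our theorem is essentially his extremal problem, and we claim no novelty for it. Optimal rank-one Hankel approximation is treated in [10]. For $n\ge1$, we know of no earlier estimate of $\delta$ or $\delta'$.

We borrow several classical devices. The example adapts the Chebyshev–Markov construction of weighted extremal polynomials [1]. The lower bound uses para-orthogonal polynomials [8]. It also uses a crude finite version of the Adamyan–Arov–Krein theorem [2], stated as Lemma 2; see [9] for a different finite version, for positive semidefinite matrices. This lemma is only a tool. We prove it for completeness, by a variant of the maximal-volume principle [6].

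## 2 Model Dynamics and Optimality

### 2.1 Hankel representation

Let $p=\lceil N/2\rceil$, so that $n<p$. Let $H(x)$ be the $p\times(N+1-p)$ Hankel matrix of the bilinear form $(u,v)\mapsto\langle x,uv\rangle$. Denote its singular values by $\sigma_j(x)$, with $\sigma_0=\infty$ and $\sigma_j=0$ for $j>p$. Note that $\|H(x)\|_2\le\sqrt N\|x\|$. We use the classical equivalence [7]
$$x\in X_k\iff\operatorname{rank}H(x)\le k. \tag{2}$$
If $a$ has order $n$ and $x\in B_a\setminus X_{n-1}$, counting dimensions shows that the left and right kernels of $H(x)$ are $aP_{p-n}$ and $aP_{N+1-p-n}$. Let $\Phi_e$ be the form $(u,v)\mapsto\langle e,uv\rangle$ on these two kernels.

**Lemma 1.** *Let $x\in B_a$, $\sigma=\sigma_n(x)>0$ and $2\sqrt N\|e\|\le\sigma$. There is a form $\Sigma$ on the kernels of $H(x)$ such that*
$$\|\Sigma-\Phi_e\|_2\le\frac{2N\|e\|^2}{\sigma},\qquad \operatorname{rank}H(x+e)=n+\operatorname{rank}\Sigma,\qquad \sigma_{n+2}(x+e)\le\sigma_2(\Sigma).$$
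*The same holds, with $\Sigma$ symmetric, if $H$ is replaced throughout by its leading $p\times p$ block.*

PROOF. In suitable orthonormal bases, $H(x)=\operatorname{diag}(A,0)$ with $\sigma_{\min}(A)=\sigma$. Partition $E=H(e)$ accordingly, so that $E_{22}=\Phi_e$. The Schur complement $\Sigma=E_{22}-E_{21}(A+E_{11})^{-1}E_{12}$ has the first two properties. Changing $E_{22}$ by a matrix of norm $\sigma_2(\Sigma)$ reduces the rank of $\Sigma$ to at most one, which gives the third. ∎

**Lemma 2.** *For all $x\in\mathbb R^N$ and $0\le k\le p$, $\operatorname{dist}(x,X_k)\lesssim\sigma_{k+1}(x)$.*

The proof is in Section 6, and is independent of Sections 3–5.

### 2.2 Optimal misfits

The next lemma is [11, Theorem 1]. We repeat the argument to cover non-monic models.

**Lemma 3 (Double filter).** *If $\widehat y\in B_a\setminus X_{n-1}$ solves (1), then $y-\widehat y\in a^2P_m$.*

PROOF. The constraints $\langle\widehat y,az^j\rangle=0$ have independent gradients in $\widehat y$. Hence there is a Lagrange multiplier $l\in P_{N-n}$ with $y-\widehat y=al$ and $\langle\widehat y,lb\rangle=0$ for all $b\in P_{n+1}$.

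If $b$ lies in the right kernel of the form $(l,b)\mapsto\langle\widehat y,lb\rangle$, then $bP_{p-n}\subset aP_{p-n}$, so $b\in\mathbb Ra$. The form therefore has rank $n$, and its left kernel is $aP_m$. ∎

**Lemma 4 (Two additional states).** *For all data, $s_{n+2}\le(1-1/N)s_n$.*

PROOF. The space $\mathbb R^N$ is the orthogonal sum of at most $N$ subspaces $\operatorname{span}(\operatorname{Re}k_\omega,\operatorname{Im}k_\omega)\subset X_2$, where $\omega^N=1$. Add the largest component of the optimal misfit to $\widehat y$. By (2), the result lies in $X_{n+2}$. ∎

## 3 Increasing the Model Order by One

Define
$$\tau=\tau(N,n)=\prod_{j=1}^{N-2n}\tan\frac{\pi j}{4N}\le1 .$$
The following is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge3$ and $0\le n<N/2$,*
$$N^{-C}\tau\le\delta(N,n)\le N^C\tau,\qquad N^{-C}\tau\le\delta'(N,n)\le N^C\tau .$$

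The proof is completed in Section 5.3. Both directions use the integral
$$I=\int_0^m\log\cot\frac{\pi u}{4N}\,du=\int_0^\infty\min\Big\{m,\frac{4N}{\pi}\arctan e^{-s}\Big\}\,ds. \tag{3}$$
The second expression follows by measuring the superlevel sets of the first integrand. That integrand is nonnegative and decreasing, and its integral over $[0,1]$ is $O(\log N)$. Hence $\tau\approx e^{-I}$. In particular, if $N\to\infty$ and $n/N\to t$, then
$$-\frac1N\log\delta(N,n)\longrightarrow\frac4\pi\int_0^{\pi(1-2t)/4}\log\cot u\,du .$$
The limit is positive for $t<1/2$. At $t=0$ it equals $4\,\mathrm{Cat}/\pi=\log 3.21\ldots$

The integral arises from the Green function of the upper half-plane. For $z_0=e^{i\varphi_0}$ and $\zeta=e^{i\varphi}$ with $0<\varphi_0,\varphi<\pi$, put
$$\Gamma(z_0,\zeta)=\log\frac{|z_0-\bar\zeta|}{|z_0-\zeta|}=\log\frac{\tan(\varphi/2)+\tan(\varphi_0/2)}{|\tan(\varphi/2)-\tan(\varphi_0/2)|}>0 .$$
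For $s>0$, the set $J_s=\{\zeta:\Gamma(z_0,\zeta)>s\}$ is an arc. Solving for its endpoints gives the length $2\arctan\big(2e^{-s}\sin\varphi_0/(1-e^{-2s})\big)$. By monotonicity and concavity of the arctangent,
$$4\sin\varphi_0\,\arctan e^{-s}\le|J_s|\le4\arctan e^{-s}. \tag{4}$$

## 4 Data That Barely Benefit From an Additional State

Let $N\ge10$, $\ell=\lfloor(m-1)/4\rfloor$ and $L=n+2\ell$. Then $3\le N/2-2\le L\le p-1$.

Let $z_0$ be an $L$th root of unity closest to $i$. Among the $\lfloor L/2\rfloor$ roots of $z^L+1$ in the open upper half-plane, choose $\zeta_1,\dots,\zeta_\ell$ with the largest values of $\Gamma(z_0,\cdot)$. Define
$$a=\frac{z^L+1}{\prod_j(z-\zeta_j)(z-\bar\zeta_j)},\qquad h=a\prod_j(z-\bar\zeta_j)^2 .$$
The polynomial $a$ is real and monic of degree $n$. Let $f_1,f_2$ be the coefficientwise real and imaginary parts of $h$, labeled so that $\|f_1\|\ge\|f_2\|$. Both lie in $aP_{p-n}$, and
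$$f_1^2+f_2^2=(z^L+1)^2. \tag{5}$$
The two squares can be exponentially large, while their sum has norm $\sqrt6$. The data are
$$y=\widehat y+\eta f_1^2,\qquad \widehat y=24N\sum_{a(\omega)=0}k_\omega,\qquad \eta=1/\|f_1^2\|. \tag{6}$$

**Theorem 2.** *Let $N\ge10$ and $0\le n<N/2$. For the data (6), $\widehat y$ is the unique global minimizer of order $n$, and $s_n=1$. Moreover,*
$$s_n-s_{n+1}\le12\eta^2,\qquad\|\widehat y_{n+1}-\widehat y\|^2\le96\eta^2$$
*for every global minimizer $\widehat y_{n+1}$, and $\eta^2\lesssim\tau$.*

PROOF. Let $x\in X_{n+1}$ satisfy $\|y-x\|\le1=\|y-\widehat y\|$. Then $e=x-\widehat y$ has norm at most $2$.

The vectors $k_\omega$, truncated to length $L$, are orthogonal in $\mathbb C^L$. So the $n$th singular value of the leading $p\times p$ block of $H(\widehat y)$ is at least $24N$. Lemma 1 gives a symmetric form $\Sigma$ of rank at most one with
$$\|\Sigma-\Phi_e\|_2\le\varepsilon:=\|e\|^2/12 .$$
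A real symmetric form of rank at most one is semidefinite. Thus $|\Sigma(f_1,f_1)|\le|\Sigma(f_1,f_1)+\Sigma(f_2,f_2)|$, and (5) yields
$$|\langle e,f_1^2\rangle|\le\sqrt6\,\|e\|+3\varepsilon\|f_1\|^2 .$$
Comparing $L^2$ and $L^4$ norms on the unit circle gives $\eta\|f_1\|^2\le1$. Consequently,
$$1\ge\|y-x\|^2=1-2\eta\langle e,f_1^2\rangle+\|e\|^2\ge1-2\sqrt6\,\eta\|e\|+\tfrac12\|e\|^2\ge1-12\eta^2 .$$
This proves $s_{n+1}\ge1-12\eta^2$ and $\|e\|\le4\sqrt6\,\eta$.

If $x\in X_n$, then $\Sigma=0$ and $\eta|\langle e,f_1^2\rangle|\le\varepsilon$. Hence $1\ge1+\frac56\|e\|^2$, so $x=\widehat y$ and $s_n=1$.

It remains to bound $\eta$. Put $D=\sum_j\Gamma(z_0,\zeta_j)$. Since $z_0^L=1$, we have $|h(z_0)|=2e^D$, and therefore
$$\eta\le\frac{2}{\|h\|^2}\le\frac{2(L+1)}{|h(z_0)|^2}=\frac{L+1}{2}\,e^{-2D}. \tag{7}$$
Now $L\sin\varphi_0\ge L\cos(\pi/L)\ge N/2-4$. By (4), the arc $J_s$ contains at least $(N/\pi)\arctan e^{-s}-3$ roots of $z^L+1$. Also $\ell\ge m/4-1$. Hence
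$$D=\int_0^\infty\#\{j:\zeta_j\in J_s\}\,ds\ge\int_0^{\log N}\Big(\tfrac14\min\Big\{m,\frac{4N}\pi\arctan e^{-s}\Big\}-3\Big)ds .$$
The part $s>\log N$ of (3) is $O(1)$, so $D\ge I/4-O(\log N)$. Now (7) gives $\eta^2\lesssim e^{-I}\approx\tau$. ∎

## 5 A Lower Bound for All Data

### 5.1 Correlation with a real mode

Fix a model $a$ of order $n$. Let $W=a^2P_m$, and let $\Pi$ be the orthogonal projector onto $W$.

**Lemma 5.** *For every $F\in W$ with $\|F\|=1$,*
$$\gamma:=\sup_{\lambda\in\mathbb R,\ a(\lambda)\ne0}\frac{|F(\lambda)|}{\|\Pi k_\lambda\|}\gtrsim\sqrt\tau .$$

PROOF. *Step 1: an orthonormal basis.* Multiplication by $z$ maps $W_0=a^2P_{m-1}$ isometrically into $W$. Extend it to a real orthogonal operator $U$ on $W$. In the basis $a^2z^j$, the operator $U$ is the companion matrix of a real polynomial $Q$ of degree $m$.

The roots $\zeta_1,\dots,\zeta_m$ of $Q$ are therefore simple and unimodular, and at most $m/2$ of them lie in the open upper half-plane. For suitable $c_j>0$, the eigenvectors
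$$\psi_j=c_j\,a^2Q/(z-\zeta_j)$$
form an orthonormal basis of the complexification of $W$. Thus $\sum_j|\psi_j(\lambda)|^2=\|\Pi k_\lambda\|^2$ for real $\lambda$, and $\sum_j|\psi_j(z)|^2\le N$ for $|z|=1$.

*Step 2: the roots cannot cluster.* Let $J$ be a closed arc with midpoint $\xi$ that contains $k$ of the $\zeta_j$. The corresponding eigenvectors span a space that meets the complexification of $W_0$ in dimension at least $k-1$. For $f$ in this intersection,
$$\operatorname{Re}(\bar\xi f^{\mathsf H}Uf)\ge\cos(|J|/2)\|f\|^2 .$$
On $W_0$, the operator $U$ agrees with the cyclic shift of $\mathbb C^N$, whose eigenvalues are the $N$th roots of unity. By the Courant–Fischer theorem, at least $k-1$ of those lie in $J$. Hence
$$k\le N|J|/(2\pi)+2. \tag{8}$$

*Step 3: from the real line to the circle.* Write $F=a^2g$ and $c^2=\sum_jc_j^2$. For all but finitely many real $\lambda$,
$$\Big|\frac{g(\lambda)}{Q(\lambda)}\Big|^2\le\gamma^2\sum_j\frac{c_j^2}{|\lambda-\zeta_j|^2}\le\frac{\gamma^2c^2}{(|\lambda|-1)^2}.$$
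So the rational function
$$\chi(z)=\frac{g(z)(z^2-1)}{Q(z)(z+i)^2}$$
is bounded by $2\gamma c$ on $\mathbb R$. Its poles in the upper half-plane are simple and are among the $\zeta_j$.

By Bernstein's inequality, $|F|\ge1/2$ on an arc of length $1/N$. Choose $z_0$ in this arc at distance $\gtrsim1$ from $\pm1$ and from all $\zeta_j$. After conjugation, $\operatorname{Im}z_0>0$. Cancelling the poles of $\chi$ by a Blaschke product and applying the maximum principle gives
$$|\chi(z_0)|\le2\gamma c\,e^D,\qquad D=\sum_{\operatorname{Im}\zeta_j>0}\Gamma(z_0,\zeta_j).$$
Furthermore,
$$c^2|a(z_0)^2Q(z_0)|^2=\sum_j|z_0-\zeta_j|^2|\psi_j(z_0)|^2\le4N .$$
It follows that $1/2\le|F(z_0)|\lesssim\gamma e^D$.

Every term of $D$ is $O(\log N)$. By (4) and (8),
$$D\le\int_0^{O(\log N)}\Big(\tfrac12\min\Big\{m,\frac{4N}\pi\arctan e^{-s}\Big\}+2\Big)ds\le\frac I2+O(\log N).$$
Thus $\gamma\gtrsim e^{-I/2}\approx\sqrt\tau$. ∎

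### 5.2 Decrease of the misfit

**Lemma 6.** *For all data, $s_n-s_{n+1}\gtrsim\tau s_n$.*

PROOF. We may assume $s_n=1$. Let $\widehat y\in B_a$ solve (1), and put $F=y-\widehat y$.

Suppose first that $n\ge1$ and $\operatorname{dist}(\widehat y,X_{n-1})\le1/(4N)$. We then remove one state and add two. By Lemma 4,
$$\sqrt{s_{n+1}}\le\Big(1-\frac1{2N}\Big)\Big(1+\frac1{4N}\Big)\le1-\frac1{4N},$$
which suffices because $\tau\le1$.

Otherwise, $\sigma_n(\widehat y)\gtrsim1$ by Lemma 2, and $F\in W$ by Lemma 3. Lemma 5 provides $\lambda\in\mathbb R$ and a sign such that
$$e=\pm\Pi k_\lambda/\|\Pi k_\lambda\|\qquad\text{satisfies}\qquad\gamma_0:=\langle F,e\rangle\gtrsim\sqrt\tau .$$
Products of left and right kernel vectors of $H(\widehat y)$ lie in $W$. Hence $\Phi_e(u,v)=\pm u(\lambda)v(\lambda)/\|\Pi k_\lambda\|$, which has rank one.

By Lemmas 1 and 2, there is a $B$ with $1\le B\lesssim1$ such that
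$$\operatorname{dist}(\widehat y+te,X_{n+1})\le Bt^2\qquad(0\le t\le1/B).$$
Taking $t=\gamma_0/(3B)$ gives
$$\sqrt{s_{n+1}}\le\|F-te\|+Bt^2\le1-t\gamma_0+\tfrac32Bt^2=1-\frac{\gamma_0^2}{6B}.\qquad∎$$

### 5.3 Distance to lower-order dynamics

**Lemma 7.** *Every global minimizer $x$ of order $n+1$ satisfies $s_n-s_{n+1}\lesssim\operatorname{dist}(x,X_n)^2$.*

PROOF. Again let $s_n=1$. Let $x'\in X_n$ be nearest to $x$, and put $e=x-x'$ and $r=y-x$. Then $\|r\|\le1$ and
$$s_n-s_{n+1}\le\|r+e\|^2-\|r\|^2\le2\|e\|+\|e\|^2. \tag{9}$$
We may therefore assume $\|e\|\le N^{-C_0}\le1/(4N)$, for an absolute constant $C_0$ to be chosen.

If $n\ge1$, Lemma 4 gives
$$\operatorname{dist}(x',X_{n-1})\ge\sqrt{s_{n-1}}-\sqrt{s_{n+1}}-\|e\|\ge1/(4N).$$
By Lemma 2, $\sigma_n(x')\gtrsim1$, with a constant independent of $C_0$. For $n=0$ this holds by convention. Choose $C_0$ so that Lemma 1 applies at $x'$ to both $e$ and $2e$.

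Since $x'+e\in X_{n+1}$, the first application gives $\sigma_2(\Phi_e)\lesssim\|e\|^2$. The second, combined with Lemma 2, gives
$$\varepsilon:=\operatorname{dist}(x'+2e,X_{n+1})\lesssim\|e\|^2 .$$
Optimality of $x$ implies $\|r\|\le\|r-e\|+\varepsilon$, so $\|r\|^2-\|r-e\|^2\le2\varepsilon$. By the parallelogram law, the middle term of (9) is at most $2\|e\|^2+2\varepsilon$. ∎

**Proof of Theorem 1.** Lemmas 6 and 7 give the lower bounds. Theorem 2 gives the upper bounds for $N\ge10$. For $N<10$, they follow from $\delta\le1$ and $\delta'\le4$. ∎

## 6 Singular Values and Distance to the Model Class

We now prove Lemma 2. In Sections 6.1–6.3, $N=2p-1$ is odd. We show that for every $\theta>0$ there is an order $d\in\{0,\dots,p\}$ with
$$\operatorname{dist}(x,X_d)\lesssim\theta\lesssim\sigma_d(x). \tag{10}$$
This suffices. For a suitable absolute $C$, any $\theta>N^C\sigma_{k+1}(x)$ forces $d\le k$, and then $X_d\subset X_k$.

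### 6.1 Choosing a filter

Let $M=2p+2$, and let $Z$ be the set of roots of $z^M+1$. Their mutual distances and their distances to $\mathbb R$ are $\approx1$.

For $S\subset Z$ with $|S|=2(p-d)$ and $0\le d\le p$, define
$$R_S=\prod_{\zeta\in S}(z-\zeta),\qquad G_S=\big[\langle x,R_Sz^{i+j}\rangle\big]_{0\le i,j<d},\qquad\Omega(S)=\theta^{|S|/2}\,|\det G_S|\,\Delta(S)^{1/2}.$$
Here $\Delta(S)$ is the product of the distances over unordered pairs in $S$, and empty determinants equal one. Set $\Omega(Z)=0$.

Choose $S$ to maximize $\Omega$ among the sets closed under conjugation, and drop the subscripts. Sets with $d=0$ have $\Omega>0$, so $G$ is invertible or empty.

Put $\mu(f)=\langle x,Rf\rangle$, $K(z,w)=\sum(G^{-1})_{ij}z^iw^j$ and $u\wedge v=u_1v_2-u_2v_1$. Then $\mu(K(\cdot,w)f)=f(w)$ for $f\in P_d$.

Let $d\ge1$. Choose a real monic $q_1$ of degree $d$ and $q_2\in P_d$, both $\mu$-orthogonal to $P_{d-1}$, with $\mu(z^{d-1}q_2)=1$. Then $q=(q_1,q_2)$ satisfies the Christoffel–Darboux identity
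$$(z-w)K(z,w)=q(z)\wedge q(w). \tag{11}$$
Indeed, as polynomials in $z$, both sides are $\mu$-orthogonal to $P_{d-1}$ and have $z^d$-coefficient $q_2(w)$. Their difference is thus a multiple of $q_2(z)$, and it vanishes at $z=w$.

For distinct $\zeta,\xi\in S$, define
$$\nu(\zeta)=\mu\Big(\frac{q}{z-\zeta}\Big),\qquad\Lambda(\zeta,\xi)=\mu\Big(\frac1{(z-\zeta)(z-\xi)}\Big)-\mu_z\mu_w\Big(\frac{K(z,w)}{(z-\zeta)(w-\xi)}\Big).$$
Using (11), $\mu(K(\cdot,w))=1$ and $z-w=(z-\zeta)-(w-\xi)+(\zeta-\xi)$, we obtain
$$\nu(\zeta)\wedge q(\zeta)=1,\qquad\nu(\zeta)\wedge\nu(\xi)=(\xi-\zeta)\Lambda(\zeta,\xi). \tag{12}$$
If $d=0$, pad $x$ with $x_N=0$ and take $q=(1,0)$ and $\nu(\zeta)=\big(\mu(1/(z-\zeta)),-1\big)$. Then (11) and (12) hold with $K=0$.

### 6.2 Consequences of maximality

Define vectors in $\mathbb C^2$ by
$$v_\zeta=|\theta R(\zeta)|^{1/2}q(\zeta)\quad(\zeta\in Z\setminus S),\qquad v_\zeta=|\theta R'(\zeta)|^{-1/2}\nu(\zeta)\quad(\zeta\in S).$$
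Note that $v_{\bar\zeta}=\bar v_\zeta$. Let $T$ consist of distinct points $\zeta_1,\dots,\zeta_j,\xi_1,\dots,\xi_j$, with $j\in\{1,2\}$, lying all in $S$ or all in $Z\setminus S$. We claim that the symmetric difference satisfies
$$\frac{\Omega(S\triangle T)}{\Omega(S)}\approx\bigg|\det\Big[\frac{v_{\zeta_s}\wedge v_{\xi_t}}{\zeta_s-\xi_t}\Big]_{s,t\le j}\bigg|. \tag{13}$$

*Adding $T$.* Write $G$ in Newton bases that start with the nodes $\zeta_s$ and $\xi_t$, respectively. Its trailing block is then $G_{S\cup T}$. Jacobi's identity for complementary minors gives
$$|\det G_{S\cup T}|\approx|\det G|\,|\det[K(\zeta_s,\xi_t)]| .$$
Also $\Delta(S\cup T)\approx\Delta(S)\prod_{\zeta\in T}|R(\zeta)|$, so (13) follows from (11). If $j>d$, both sides of (13) vanish.

*Removing $T$.* The space $P_{d+j}/\prod_s(z-\zeta_s)$ has the partial fraction basis $1/(z-\zeta_s),1,\dots,z^{d-1}$, and likewise for the $\xi_t$. In these bases, $G_{S\setminus T}$ contains $G$ with Schur complement $[\Lambda(\zeta_s,\xi_t)]$. The changes of basis have determinants of modulus $\approx1$. Also $\Delta(S)\approx\Delta(S\setminus T)\prod_{\zeta\in T}|R'(\zeta)|$, so (13) follows from (12).

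Take $T=\{\zeta,\bar\zeta\}$. Maximality gives $|v_\zeta\wedge\bar v_\zeta|\lesssim1$.

Next, take rows $\zeta,\bar\zeta$ and columns $\xi,\bar\xi$. With $A_1=|v_\zeta\wedge v_\xi|^2$ and $A_2=|v_\zeta\wedge\bar v_\xi|^2$, maximality and the Plücker identity give
$$\Big|\frac{A_1}{|\zeta-\xi|^2}-\frac{A_2}{|\zeta-\bar\xi|^2}\Big|\lesssim1,\qquad|A_1-A_2|=|v_\zeta\wedge\bar v_\zeta|\,|v_\xi\wedge\bar v_\xi|\lesssim1 .$$
The two denominators differ by $4|\operatorname{Im}\zeta\operatorname{Im}\xi|\gtrsim1$. Hence $A_1,A_2\lesssim1$.

So, within each of $S$ and $Z\setminus S$, the real and imaginary parts of the $v_\zeta$ have pairwise determinants $\lesssim1$. For each of these two sets there is therefore a matrix $A\in SL_2(\mathbb R)$ with
$$\|Av_\zeta\|\lesssim1\quad\text{for all $\zeta$ in that set.} \tag{14}$$
To see this, map a pair with largest determinant $D>0$ to $(\sqrt D,0)$ and $(0,\sqrt D)$. If all determinants vanish, contract the common line.

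### 6.3 The two estimates

*Distance.* If $S$ is empty, then $X_d=\mathbb R^N$. Otherwise take $A$ from (14) for $S$, and put $u_\zeta=|\theta R'(\zeta)|^{1/2}q(\zeta)$. By (12), $Av_\zeta\wedge Au_\zeta=1$, so $\|Au_\zeta\|\gtrsim1$.

By excluding a small set of directions for each of the at most $N+1$ points of $S$, we find a real unit vector $\beta$ with $|\beta^{\mathsf T}Au_\zeta|\gtrsim1$ on $S$. Define
$$a=\beta^{\mathsf T}Aq,\qquad t_\zeta=\frac{\beta^{\mathsf T}A\nu(\zeta)}{a(\zeta)R'(\zeta)},\qquad e=\sum_{\zeta\in S}t_\zeta k_\zeta .$$
The vector $e$ is real, and $|t_\zeta|=\theta\,|\beta^{\mathsf T}Av_\zeta|/|\beta^{\mathsf T}Au_\zeta|\lesssim\theta$. Hence $\|e\|\lesssim\theta$.

If $d\ge1$, then $x-e$ annihilates $aRP_{d-1}$ and every $aR/(z-\zeta)$ with $\zeta\in S$. These span the complexification of $aP_{N-d}$, so $x-e\in X_d$.

If $d=0$, Lagrange interpolation and the identity $\sum_{\zeta\in S}f(\zeta)/R'(\zeta)=0$ for $f\in P_N$ show that $e=x$. This proves the first half of (10).

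*Singular value.* Let $d\ge1$. Take $A$ from (14) for $Z\setminus S$, and replace $q$ by $Aq$, which preserves (11). Then $|Rq_i^2|\lesssim1/\theta$ on all of $Z$. Since $\deg(Rq_i^2)\le2p<M$, the discrete Parseval identity extends this bound to the unit circle.

Factor $R=Q_1Q_2$ by assigning the points of $S$, in cyclic order, alternately to $Q_1$ and $Q_2$. Let $\omega^M=1$. Listed in cyclic order from $\omega$, the numbers $\log|\omega-\zeta|$ first increase and then decrease, and all are $O(\log N)$ in modulus. Their alternating sum is thus $O(\log N)$, which means $|Q_1(\omega)|\approx|Q_2(\omega)|$. Parseval's identity on these points gives $\|Q_lq_i\|^2\lesssim1/\theta$ for $l,i\in\{1,2\}$.

Let $V$ be the $p\times p$ coefficient matrix of $Q_1(z)K(z,w)Q_2(w)$. By (11), its entries are, up to sign, partial sums of the coefficients of $Q_1(z)\,(q(z)\wedge q(w))\,Q_2(w)$. Hence $\|V\|_2\lesssim1/\theta$.

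Let $U_l$ be the $p\times d$ matrix of multiplication by $Q_l$. Then $V=U_1G^{-1}U_2^{\mathsf T}$ and $G=U_2^{\mathsf T}H(x)U_1$. So $V$ has rank $d$ and $VH(x)V=V$. It follows that $\sigma_d(x)\ge1/\|V\|_2\gtrsim\theta$, which completes (10).

### 6.4 Even data length

Let $N=2p$, and write $H=H(x)=[H_0\ \ b]$ with $H_0$ symmetric. Take any $\gamma>\sigma_{k+1}(x)$ that is not a singular value of $H_0$. Let $\kappa\le k$ be the number of eigenvalues of $H_0$ outside $[-\gamma,\gamma]$.

Append the sample $x_N=\gamma+b^{\mathsf T}(H_0-\gamma)^{-1}b$, and let $H'$ be the resulting square Hankel matrix. The Schur complement of the leading block of $H'-\gamma$ is zero. That of $H'+\gamma$ is
$$2\gamma\big(1+b^{\mathsf T}(H_0^2-\gamma^2)^{-1}b\big)=2\gamma\,\frac{\det(HH^{\mathsf T}-\gamma^2)}{\det(H_0^2-\gamma^2)} .$$
If this is nonnegative, $H'$ has $\kappa$ eigenvalues outside $[-\gamma,\gamma]$. If it is negative, $H'$ has $\kappa+1$ such eigenvalues, but then $H$ has $\kappa+1$ singular values above $\gamma$, so $\kappa+1\le k$.

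In both cases $\sigma_{k+1}(H')\le\gamma$. Apply the odd case, delete the last sample, and let $\gamma$ decrease to $\sigma_{k+1}(x)$. This proves Lemma 2. ∎

## 7 Numerical Example

**Example 1.** Take $N=65$ and $n=2$, so that $\ell=15$, $L=32$ and $z_0=i$. The construction allows $a=z^2-2\cos(\pi/32)z+1$. The data (6) are then $3120\cos(\pi k/32)$ plus a misfit of unit norm. In (7),
$$e^D=\tan\frac{15\pi}{64}\,\prod_{j=1}^8\cot^2\frac{(2j-1)\pi}{64}>5.8\cdot10^7,$$
so $\eta<5\cdot10^{-15}$. Theorem 2 and Lemma 4 give
$$s_2=1,\qquad s_3>1-3\cdot10^{-28},\qquad s_4\le64/65 .$$
Every third-order model $a(z)(z-\lambda)$, $\lambda\in\mathbb R$, has a cost between $s_3$ and $s_2$. This whole line of models is therefore globally optimal to an accuracy far beyond double precision.

## 8 Conclusions and Future Work

The strict decrease of the optimal misfit and the exclusion of lower-order global minimizers both hold with a margin that is uniform in the data. For real models and all $N>2n$, this margin is $\prod_{j=1}^{N-2n}\tan(\pi j/4N)$, up to a factor polynomial in $N$.

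The margin is exponentially small whenever $n/N$ stays away from $1/2$. An order selection rule that stops at the first negligible improvement can thus stop too early, even when every subproblem is solved exactly. Looking two orders ahead always reveals a relative improvement of at least $1/N$.

These are worst-case statements, and we have not optimized the exponent $C$. The exact polynomial factor remains open, as do the corresponding rates for weighted norms and for multi-output models.
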